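# Euler–Lagrange Extremals without Convexity: an Existence Theorem for One State Variable and Counterexamples for Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euler–Lagrange inclusion (ELI) does not contain the Weierstrass condition, so it may have solutions when a nonconvex control problem has no minimizer. We ask whether it always does, and show that the answer depends on the number of state variables.

We consider feasible problems with Lipschitz data, uniformly bounded closed control sets, a compact set of initial states, a separated endpoint cost and a nondegenerate state constraint. With one state variable, there are solutions of the ELI whose cost is arbitrarily close to the infimum. No convexity, and no condition on the maximizers of the Hamiltonian, is needed. Consequently an extremal of least cost among all extremals is a global minimizer. With two state variables, we construct a $C^\infty$ problem that has no extremal at all. We also construct a $C^\infty$ Lagrangian in the plane, equal to $|\dot x|^2$ for large velocities, whose Euler–Lagrange equation has no weak solution for an open set of Dirichlet data.

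**Key words:** optimal control, Euler–Lagrange inclusion, state constraints, nonconvex problems, existence of extremals, variational principles.

## 1. Introduction

The problem studied in this paper is

$$
\begin{aligned}
(P)\quad \text{Minimize}\quad & J(x,u)=\int_0^1 L(t,x(t),u(t))\,dt+g_0(x(0))+g_1(x(1))\\
\text{subject to}\quad & \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e. }t\in[0,1],\\
& x(0)\in C_0,\quad x(1)\in C_1,\\
& h(t,x(t))\le 0\quad\text{for all }t\in[0,1].
\end{aligned}
$$

The state $x$ takes values in $\mathbb R^n$ and the control $u$ in $\mathbb R^m$. An *admissible process* is a pair $(x,u)$ satisfying the constraints, with $x$ absolutely continuous and $u$ measurable.

Let $H_\lambda=p\cdot f-\lambda L$. The Euler–Lagrange inclusion is the condition

$$
(-\dot p,\dot x,\xi)\in\operatorname{co}\partial H_\lambda(t,x,q,u),\qquad \xi\in\operatorname{co}N_{U(t)}(u),
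$$

where $q$ is the costate and $p$ is its absolutely continuous component. It is due to de Pinho and Vinter [1]. De Pinho, Ferreira and Fontes [2] extended it to state constraints, assuming convex velocity sets, and proved that its normal form is sufficient for linear-convex problems. They later removed convexity from the necessity theorem [3]. A version that includes the Weierstrass condition is given in [4].

Convexity has a second role: it guarantees that a minimizer exists. Without it, listing the extremals and choosing the cheapest has no evident justification. For the maximum principle this procedure does fail. The list may be empty, and Coron, Deng and Zhang [5, Example 3.2] give a problem with exactly one candidate and no optimal control.

The ELI admits more candidates than the maximum principle does when the data are smooth. This suggests two questions about nonconvex problems.

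1. Does the ELI always have a solution?
2. Is the infimum of the cost over its solutions equal to the infimum of $(P)$?

Under hypotheses H1–H4 below, **both answers are yes when $n=1$, and both are no when $n\ge2$**. The same threshold holds for the Dirichlet problem in the calculus of variations, for Lagrangians that are bounded perturbations of $|\dot x|^2$.

Earlier results do not settle these questions.

- Existence theorems for minimizers without convexity, such as [6, 7], require special structure, and they cannot apply when the infimum is unattained.
- Large families of nonminimizing equilibria are known for particular double-well energies [8].
- Relaxation [9] produces extremals of a different problem.
- The variational principles of Ekeland [10] and of Deville, Godefroy and Zizler [11] lead to necessary conditions with a small error.

Our positive result comes from a variational principle in which the derivative of the perturbation vanishes along the minimizer, so that the ELI holds exactly. We know of no earlier example of a smooth coercive problem in one independent variable without stationary points.

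Several ingredients are borrowed. Choosing a perturbation by Baire's theorem is the idea of [11]. The category method for differential inclusions goes back to Cellina [12], and we use it through continuity points of the derivative, as in Kirchheim [13]. One-sided chattering appears in Amar and Cellina [14]. The counterexamples use oscillating feedback to bypass Brockett's obstruction to stabilization [15], an idea familiar from the work of Coron [16].

## 2. Preliminaries

We write $N_C$ for the limiting normal cone and $\partial$ for the limiting subdifferential; see [17]. The subdifferential $\partial H_\lambda$ is taken jointly in all variables except $t$. As in [2],

$$
\bar\partial h(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.
$$

The Lebesgue measure of a set $A$ is $|A|$. The letter $C$ without a subscript denotes a constant that may change from line to line.

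We use the following hypotheses.

**H1:** The functions $f$ and $L$ are measurable in $t$. On bounded sets they are bounded and Lipschitz in $(x,u)$, uniformly in $t$. Moreover $|f(t,x,u)|\le C(1+|x|)$ for $u\in U(t)$.

**H2:** The multifunction $U$ has Borel graph. Its values are nonempty closed subsets of a fixed ball.

**H3:** The set $C_0$ is compact, $C_1$ is closed, $g_0$ and $g_1$ are locally Lipschitz, and an admissible process exists.

**H4:** The function $h$ is continuous, and Lipschitz in $x$ uniformly in $t$. If $h(t,x)=0$, then $0\notin\bar\partial h(t,x)$.

Problems without a state constraint correspond to $h\equiv-1$.

**Definition 2.1.** *An admissible process $(x,u)$ is an* extremal *if there are $\lambda\ge0$, an absolutely continuous function $p$, an integrable function $\xi$, a nonnegative Radon measure $\mu$ and a $\mu$-integrable function $\gamma$ such that*

$$
\begin{gathered}
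\lambda+\|p\|_\infty+\mu([0,1])>0,\\
(-\dot p(t),\dot x(t),\xi(t))\in\operatorname{co}\partial H_\lambda(t,x(t),q(t),u(t)),\qquad \xi(t)\in\operatorname{co}N_{U(t)}(u(t))\quad\text{a.e.},\\
p(0)\in N_{C_0}(x(0))+\lambda\partial g_0(x(0)),\qquad -q(1)\in N_{C_1}(x(1))+\lambda\partial g_1(x(1)),\\
\gamma(t)\in\bar\partial h(t,x(t))\quad\mu\text{-a.e.},\qquad \operatorname{supp}\mu\subset\{t:h(t,x(t))=0\}.
\end{gathered}
$$

*Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$ for $t<1$, and $q(1)=p(1)+\int_{[0,1]}\gamma\,d\mu$.*

We need the following special case of the necessary conditions in [3].

**Proposition 2.1.** *Under H1–H4, every minimizer of $(P)$ is an extremal.*

Finally, let $\Psi$ be the Banach space of functions $\psi:[0,1]\times\mathbb R\times\mathbb R\to\mathbb R$ that are measurable in $t$ and continuously differentiable in $(x,v)$, with

$$
\|\psi\|=\sup\big(|\psi|+|\nabla\psi|\big)<\infty .
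$$

The gradient is taken in $(x,v)$. When $n=1$, we denote by $(P_\psi)$ the problem $(P)$ with $L$ replaced by

$$
L_\psi(t,x,u)=L(t,x,u)+\psi(t,x,f(t,x,u)).
$$

## 3. Main Results

The number of controls is arbitrary in the first theorem.

**Theorem 3.1.** *Let $n=1$ and assume H1–H4. For every $\varepsilon>0$ there are $\psi\in\Psi$ with $\|\psi\|<\varepsilon$ and a global minimizer $(\bar x,\bar u)$ of $(P_\psi)$ such that*

$$
\nabla\psi(t,\bar x(t),\dot{\bar x}(t))=0\quad\text{a.e.}\tag{3.1}
$$

*The process $(\bar x,\bar u)$ is an extremal of $(P)$, and $J(\bar x,\bar u)\le\inf(P)+2\varepsilon$. In particular,*

$$
\inf(P)=\inf\{J(x,u):(x,u)\text{ is an extremal of }(P)\}.\tag{3.2}
$$

Identity (3.2) immediately gives a sufficient condition that assumes neither convexity nor the existence of a minimizer.

**Corollary 3.1.** *Let $n=1$ and assume H1–H4. An extremal whose cost does not exceed that of any other extremal, normal or abnormal, is a global minimizer. In particular, a unique extremal is optimal, and $(P)$ has a minimizer whenever the extremals have only finitely many distinct costs.*

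The Weierstrass condition cannot be added to Theorem 3.1. Consider Bolza's problem

$$
\text{Minimize }\int_0^1\big((u^2-1)^2+x^2\big)dt,\qquad \dot x=u\in[-2,2],\quad x(0)=x(1)=0.
$$

An abnormal extremal would have $u\equiv2$ or $u\equiv-2$, which is infeasible. For a normal one, the Weierstrass condition gives $pu\ge0$. Since $(px)'=2x^2+pu$ has integral zero, $x\equiv0$ and $u=0$. But $0$ never maximizes $pu-(u^2-1)^2$. Thus the maximum principle has no solution, while the ELI has solutions with costs tending to zero.

One more state variable destroys the conclusion.

**Theorem 3.2.** *There is a $C^\infty$ function $L$ such that the problem*

$$
\text{Minimize }\int_0^1L(t,x,u)\,dt,\qquad \dot x=(u,u^2-1),\quad u\in[-3,3],\quad x(0)=x_0\in\mathbb R^2,\tag{3.3}
$$

*with free right endpoint and no state constraint, has no extremal when $|x_0|<1/8$.*

Problem (3.3) satisfies H1–H4. Adding constant states gives an example for each $n\ge2$.

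For the calculus of variations, let $\mathcal L_n$ be the class of $C^\infty$ functions $L(t,x,v)$ on $[0,1]\times\mathbb R^n\times\mathbb R^n$ such that $L-|v|^2$ and its first derivatives are bounded. A *weak solution* of the Euler–Lagrange equation is an absolutely continuous arc $x$ for which some absolutely continuous $p$ satisfies

$$
p=L_v(t,x,\dot x),\qquad \dot p=L_x(t,x,\dot x)\quad\text{a.e.}\tag{3.4}
$$

**Theorem 3.3.**

(i) *For every $L\in\mathcal L_1$ and all Dirichlet data, (3.4) has Lipschitz solutions with those data. Their actions come arbitrarily close to the infimum over Lipschitz arcs with those data.*

(ii) *For every $n\ge2$ there is $L\in\mathcal L_n$ for which (3.4) has no weak solution on $[0,1]$ with $|x(0)|<1/16$ and $|x(1)|<1$. When $n=2$, we can take $L=|v|^2$ for all large $|v|$.*

## 4. Problems without Extremals

The construction has two parts. We first build a feedback, singular at the origin, whose trajectories reach the origin and cannot be continued. We then choose a cost so flat at the origin that every extremal must follow this feedback.

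Write $F(u)=(u,u^2-1)$. This vector never vanishes.

**Lemma 4.1.** *There is a $C^\infty$ function $k:\mathbb R\times(\mathbb R^2\setminus\{0\})\to[-3,3]$ with the following properties.*

(a) *We have $|k_x|\le C/|x|$. Each derivative of $k$ is bounded near $x=0$ by a negative power of $|x|$, uniformly in $t$.*

(b) *Suppose that $x$ is Lipschitz on $[0,T]$, and that $x(t)\ne0$ and $\dot x(t)=F(k(t,x(t)))$ for almost every $t$. Then*

$$
\tfrac12|x(T)|\le2|x(0)|-\tfrac14T.\tag{4.1}
$$

*Proof.* Choose a smooth function $\chi$ supported in $(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(2^jr)^2=1$ for $r>0$. At most two terms are nonzero at any $r$. With $\hat x=x/|x|$, put

$$
a(x)=-\tfrac12\hat x_1,\qquad b(x)=\big(2-\hat x_2-\tfrac12\hat x_1^2\big)^{1/2},
$$

and, for a large number $\nu$,

$$
k(t,x)=a(x)+b(x)\sum_{j\in\mathbb Z}\chi(2^j|x|)\sin(2^j\nu t).
$$

Since $1/2\le b^2\le3$, we have $|k|\le1/2+\sqrt6<3$. Property (a) follows by differentiation.

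The time averages of $k$ and $k^2$ are $a$ and $a^2+b^2/2$. Hence the time average of $F(k)$ is $-\hat x/2$. It follows that

$$
\hat x\cdot F(k(t,x))+\tfrac12
$$

is a sum of terms $c(x)\sin\omega t$ and $c(x)\cos\omega t$, with a bounded number of nonzero terms at each $x$. In each term $|c|\le C$ and $|\nabla c|\le C/|x|$, and $\omega\ge\nu/(2|x|)$ on the support of $c$. These constants do not depend on $\nu$.

Let $\Pi(t,x)$ be the primitive in $t$ of this sum that has mean zero, and set $\Pi(t,0)=0$. Then

$$
|\Pi|\le C|x|/\nu,\qquad|\Pi_x|\le C/\nu,\qquad|\Pi_t|\le C.
$$

The function $V=|x|-\Pi$ is Lipschitz. For large $\nu$ it satisfies $|x|/2\le V\le2|x|$ and

$$
V_t+V_x\cdot F(k)=-\tfrac12-\Pi_x\cdot F(k)\le-\tfrac14\qquad(x\ne0).
$$

Integration along the arc gives (4.1). □

Set $k(t,0)=0$, and let

$$
\Theta(s)=e^{-1/s^2}\quad(s\ne0),\qquad\Theta(0)=0.
$$

Then $s\Theta'(s)>0$ for $s\ne0$, and $\Theta'$ is increasing on $[0,1/2]$. The next lemma is a form of Osgood's uniqueness argument.

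**Lemma 4.2.** *Let $p$ be absolutely continuous on $[0,1]$, with $p(1)=0$. Suppose that there is a constant $C$ such that, for every $\delta\in(0,1/2)$,*

$$
|\dot p|\le C\delta^{-1}|p|+C\Theta'(\delta)\quad\text{a.e.}\tag{4.2}
$$

*Then $p\equiv0$.*

*Proof.* Gronwall's inequality gives $\|p\|_\infty\le C\Theta'(\delta)e^{C/\delta}$, which tends to zero with $\delta$. □

*Proof of Theorem 3.2.* Put

$$
s=|x|\,(u-k(t,x)),\qquad L=\Theta(s).
$$

For bounded $u$ we have $|s|\le C|x|$. By Lemma 4.1(a), every derivative of $L$ therefore tends to zero faster than any power of $|x|$ as $x\to0$. So $L$ is $C^\infty$. Also $|L_x|\le C|\Theta'(s)|$ for $|u|\le3$.

Let $(x,u)$ be an extremal. Then $\dot p=\lambda L_x$ and $p(1)=0$, so nontriviality allows us to take $\lambda=1$. The control condition reads

$$
p\cdot F'(u)-L_u\in N_{[-3,3]}(u).
$$

Multiply by $u-k$. Since $k\in[-3,3]$, we obtain

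$$
0\le s\Theta'(s)=L_u\,(u-k)\le C|p|.\tag{4.3}
$$

Where $|s|\ge\delta$, this gives $|\dot p|\le C|p|/\delta$. Where $|s|<\delta$, we have $|\dot p|\le C\Theta'(\delta)$. Lemma 4.2 yields $p\equiv0$, and (4.3) then yields $s=0$ a.e.

The set $\{t:x(t)=0\}$ is null, because $\dot x=0$ almost everywhere on it and $F$ never vanishes. Thus $u=k(t,x)$ a.e. Now (4.1) with $T=1$ gives $|x_0|\ge1/8$. □

*Proof of Theorem 3.3(ii).* It suffices to treat $n=2$. For larger $n$, add the squares of the remaining velocities.

*The Lagrangian.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For sufficiently large $R_1\ge8$, the map

$$
\Phi(v)=\big(v_1,\ v_2-(v_1^2-1)\,\zeta(v_1/3)\,\zeta(v_2/R_1)\big)
$$

is a diffeomorphism of $\mathbb R^2$. It is the identity outside a ball of some radius $R_0$, and

$$
\Phi(F(u))=(u,0)\quad(|u|\le3),\qquad\Phi(0)=(0,1).
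$$

Put $R=3R_0+12$. Choose a smooth function $W$ on $[0,\infty)$ that is constant on $[0,R]$, has positive derivative on $(R,\infty)$, and equals $r^2$ for $r\ge R+1$. Choose a smooth function $\alpha\ge0$ that is positive on $[0,1/2]$ and zero on $[2/3,1]$. For $w\in\mathbb R^2$, define

$$
\tilde k=\zeta(|x|)\,k,\qquad s=\big(\zeta(|x|)|x|+1-\zeta(|x|)\big)(w_1-\tilde k),
$$

$$
\tilde L(t,x,w)=W(|w|)+\alpha(t)\,\zeta\!\left(\frac{|w|}{R+1}\right)\big[\Theta(s)+\Theta(w_2)\big],
$$

and let $L(t,x,v)=\tilde L(t,x,\Phi(v))$. As before, $L$ is $C^\infty$. It is independent of $x$ for $|x|\ge2$ and equals $|v|^2$ for large $|v|$. Hence $L\in\mathcal L_2$.

Let $Q=\tilde L_w\cdot(w-(\tilde k,0))$. Since $|\tilde k|\le3<R$,

$$
Q\ge\alpha(t)\big[s\Theta'(s)+w_2\Theta'(w_2)\big]\ge0\qquad\text{if }|w|\le R+1.\tag{4.4}
$$

By taking $\max\alpha$ small, we also ensure that

$$
Q\ge|w|\qquad\text{if }|w|>R+1.\tag{4.5}
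$$

In the first region, $Q\le C|L_v|$ and $|L_x|\le C\alpha|\Theta'(s)|$. In the second, $|L_v|$ is bounded away from zero and $L_x$ is bounded. Thus (4.2) holds for every solution of (3.4).

*The costate vanishes at the final time.* Suppose that $x$ solves (3.4), with $|x(0)|<1/16$ and $|x(1)|<1$. On $[2/3,1]$ we have $L=W(|v|)$, so $p$ is constant there.

Assume this constant is nonzero, and let $e=p(1)/|p(1)|$. Then $e\cdot\dot x\ge R$ on $[2/3,1]$, so $e\cdot x(2/3)\le1-R/3$. Follow the arc backwards from $t=2/3$. As long as $|x|>2$, the costate stays constant and $\tilde k=0$. At such times, either $|\dot x|\le R_0$ or $p\cdot\dot x=Q\ge0$. Hence $e\cdot\dot x\ge-R_0$, and

$$
e\cdot x(t)\le1-R/3+R_0=-3.
$$

The arc therefore remains in $\{|x|>2\}$ down to $t=0$, a contradiction. So $p(1)=0$.

*Conclusion.* By Lemma 4.2, $p\equiv0$, so $Q=0$ along the arc. By (4.4) and (4.5), $s=w_2=0$ a.e. on $[0,1/2]$, where $w=\Phi(\dot x)$.

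Since $\Phi(0)=(0,1)$, we have $\dot x\ne0$, and hence $x\ne0$, almost everywhere on that interval. Thus $\dot x=F(\tilde k(t,x))$ a.e. there. As long as $|x|\le1$, inequality (4.1) applies and gives $|x|<1/4$. It therefore applies up to $T=1/2$, where its right side is negative. This is a contradiction. □

## 5. Proof of the Existence Theorem

Throughout this section $n=1$. By H4, near any zero of $h$ the functions $h(t,\cdot)$ are either all strictly increasing or all strictly decreasing.

The idea is as follows. Where a relaxed minimizer mixes velocities from the two sides of a gap, we try to prescribe the side by a penalty that is constant on each side. Such a penalty does not affect the ELI. We show that this can fail only if relaxed minimizers fill an interval next to the given one. In that case the weights of the mixture can be changed at no cost, which a suitable choice of minimizer rules out.

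**Step 1: We introduce the relaxed problems.**

Let $\mathcal Z$ be the set of admissible relaxed processes $z=(x,\sigma)$. Here $\sigma_t$ is a measurable family of probability measures on $U(t)$,

$$
\dot x(t)=\int f(t,x(t),u)\,d\sigma_t(u),
$$

and $x$ satisfies the endpoint and state constraints. With uniform convergence of arcs and weak* convergence of relaxed controls, $\mathcal Z$ is a nonempty compact metrizable space. Integrals of bounded Carathéodory functions are continuous on it [9]. All trajectories used below lie in a fixed bounded set and have a common Lipschitz constant.

Let $J_\psi$ be the cost of $(P_\psi)$, extended to $\mathcal Z$, and let $K(\psi)$ be its set of minimizers. The multifunction $K$ has nonempty compact values and closed graph.

For $v\in\operatorname{co}f(t,x,U(t))$, define

$$
\Lambda_\psi(t,x,v)=\min\Big\{\int L_\psi(t,x,u)\,d\nu:\ \int f(t,x,u)\,d\nu=v\Big\},
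$$

where $\nu$ ranges over the probability measures on $U(t)$. This function is convex in $v$. It is continuous in $(x,v)$ wherever $v$ is interior to $\operatorname{co}f(t,x,U(t))$.

If $z\in K(\psi)$, measurable selection shows that $\sigma_t$ attains this minimum for $v=\dot x(t)$, for almost every $t$. Equality in Jensen's inequality then gives

$$
\begin{gathered}
L_\psi(t,x(t),u)=\Lambda_\psi\big(t,x(t),f(t,x(t),u)\big)\quad\text{for }\sigma_t\text{-a.e. }u,\\
\Lambda_\psi(t,x(t),\cdot)\text{ is affine on }\operatorname{co}f(t,x(t),\operatorname{supp}\sigma_t).
\end{gathered}\tag{5.1}
$$

**Step 2: We choose the perturbation.**

Put

$$
D(\psi,z)=\int_0^1\!\!\int\big|\nabla\psi\big(t,x(t),f(t,x(t),u)\big)\big|\,d\sigma_t(u)\,dt .
$$

This function is continuous on $\Psi\times\mathcal Z$ and subadditive in $\psi$. Call $\psi$ *inert* if there is $r>0$ such that

$$
D(\psi,z)=0\quad\text{whenever }z\in K(\psi')\text{ and }\|\psi'-\psi\|<r.\tag{5.2}
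$$

Let $\mathcal P$ be the closure of the set of inert functions. It is a complete metric space containing $0$.

For each pair of rational numbers $v_0$ and $\eta>0$, fix a smooth function $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,v_0-\eta]$ and $1$ on $[v_0+\eta,\infty)$. For such a $\theta$ and a measurable set $A\subset[0,1]$, define

$$
w_z(t)=\int\theta\big(f(t,x(t),u)\big)\,d\sigma_t(u),\qquad
M_{\theta,A}(\psi)=\max_{z\in K(\psi)}\int_Aw_z(1-w_z)\,dt.
$$

The map $z\mapsto w_z$ is continuous into $L^2$ with its weak topology. Hence $M_{\theta,A}$ is upper semicontinuous. For each $z\in\mathcal Z$, the function $\psi\mapsto\operatorname{dist}(z,K(\psi))$ is lower semicontinuous.

A semicontinuous real function on a complete metric space is continuous at every point of a dense $G_\delta$ set. Apply this on $\mathcal P$ to the functions above, with $A$ a finite union of rational intervals and $z$ in a countable dense set. The remaining choices of $A$ and $z$ follow by uniform approximation.

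We obtain $\psi\in\mathcal P$, with $\|\psi\|<\varepsilon$, at which all the functions $M_{\theta,A}$ and $\operatorname{dist}(z,K(\cdot))$ are continuous relative to $\mathcal P$. **This $\psi$ is fixed from now on.**

Choose inert functions $\psi_j\to\psi$. Every $z\in K(\psi)$ is a limit of processes $z_j\in K(\psi_j)$. Consequently

$$
D(\psi,z)=0\quad\text{for every }z\in K(\psi).\tag{5.3}
$$

It remains to find an ordinary process in $K(\psi)$.

**Step 3: We choose a minimizer and suppose that it cannot be realized by an ordinary control.**

Call the arcs of processes in $K(\psi)$ *optimal arcs*. They form a compact set in the uniform norm, on which $x\mapsto\int\dot x^2$ is lower semicontinuous. Let $\bar x$ be a continuity point of this function, and choose $\bar z=(\bar x,\bar\sigma)\in K(\psi)$. Then

$$
x_i\text{ optimal},\quad x_i\to\bar x\text{ uniformly}\quad\Longrightarrow\quad\dot x_i\to\dot{\bar x}\text{ in }L^2.\tag{5.4}
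$$

Let $G$ be the set of times at which no $u\in U(t)$ satisfies

$$
f(t,\bar x(t),u)=\dot{\bar x}(t),\qquad L_\psi(t,\bar x(t),u)=\Lambda_\psi(t,\bar x(t),\dot{\bar x}(t)).\tag{5.5}
$$

We assume $|G|>0$ and derive a contradiction in Step 6.

For almost every $t\in G$, the velocity $\dot{\bar x}(t)$ is interior to $\operatorname{co}f(t,\bar x(t),U(t))$, since (5.5) is solvable at the endpoints of this interval. Compactness of $U(t)$ and continuity of $\Lambda_\psi$ then give rational numbers $v_0$ and $\eta>0$ such that

$$
|\dot{\bar x}(t)-v_0|\le\eta/2\tag{5.6}
$$

and, whenever $|x-\bar x(t)|\le\eta$,

$$
\begin{gathered}
{[v_0-\eta,v_0+\eta]}\subset\operatorname{int}\operatorname{co}f(t,x,U(t)),\\
L_\psi(t,x,u)\ge\Lambda_\psi(t,x,f(t,x,u))+\eta\quad\text{if }u\in U(t),\ |f(t,x,u)-v_0|\le\eta.
\end{gathered}\tag{5.7}
$$

There are only countably many choices. Hence one pair $(v_0,\eta)$ works on a compact set $A\subset G$ of positive measure. Let $\theta$ be the function associated with this pair.

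By (5.7), the epigraph of $\Lambda_\psi(t,x,\cdot)$ has no extreme point above $[v_0-\eta,v_0+\eta]$. So $\Lambda_\psi(t,x,\cdot)$ is affine on that interval. Its slope $\pi(t,x)$ is measurable in $t$ and continuous in $x$. By the Scorza-Dragoni theorem, we may shrink $A$ so that $\pi$ is continuous for $t\in A$ and $|x-\bar x(t)|\le\eta$. Extend $\pi$ to a bounded uniformly continuous function on $\mathbb R^2$.

Shrink $A$ once more so that it lies in the interior of a short compact interval $I\subset(0,1)$. Call a process *close* if $|x-\bar x|\le\eta$ on $I$. We take $I$ so short that every process within $\eta/2$ of $\bar x$ at one time of $I$ is close.

Say that $z$ *splits* if

$$
\sigma_t\{u:|f(t,x(t),u)-v_0|\le\eta\}=0\quad\text{for a.e. }t\in A.
$$

Replacing $\psi$ by $\psi'$ changes each of $L_\psi$ and $\Lambda_\psi$ by at most $\|\psi'-\psi\|$. Therefore (5.1) and (5.7) give

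$$
\|\psi'-\psi\|<\eta/2,\quad z\in K(\psi')\text{ close}\quad\Longrightarrow\quad z\text{ splits}.\tag{5.8}
$$

In particular $\bar z$ splits. Write $\bar w=w_{\bar z}$. By (5.6) and the boundedness of $f$, there is $\beta>0$ such that $\beta\le\bar w\le1-\beta$ a.e. on $A$.

Suppose $z$ splits. At times $t\in A$ with $0<w_z(t)<1$, write

$$
\sigma_t=w_z(t)\sigma_t^++(1-w_z(t))\sigma_t^-,
$$

where the probability measures $\sigma_t^+$ and $\sigma_t^-$ are carried by $\{f>v_0+\eta\}$ and $\{f<v_0-\eta\}$. Let $f^\pm(t)$ be the means of $f(t,x(t),\cdot)$ under them. For a measurable function $\ell$ with values in $[0,1]$, put

$$
\sigma_t^\ell=\ell(t)\sigma_t^++(1-\ell(t))\sigma_t^-
$$

at these times, and $\sigma_t^\ell=\sigma_t$ at all other times.

**Lemma 5.1.** *Suppose $z\in\mathcal Z$ splits. There are measurable functions $\ell_i:A\to\{0,1\}$, equal to $w_z$ wherever $w_z\in\{0,1\}$, and admissible relaxed processes $(y_i,\sigma^{\ell_i})$, such that $(y_i,\sigma^{\ell_i})\to z$ and $\ell_i\rightharpoonup w_z$ in $L^2(A)$.*

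*Proof.* Divide $I$ into $i$ equal intervals, and let $[a,b]$ be one of them. Given $c\in[a,b]$, take $\ell=1$ before $c$ and $\ell=0$ after $c$, at the times of $A$ where $0<w_z<1$. Let $y$ be the trajectory of $\sigma^\ell$ with $y(a)=x(a)$.

Scalar comparison gives $y(b)\le x(b)$ when $c=a$, and $y(b)\ge x(b)$ when $c=b$. Choose $c$ so that $y(b)=x(b)$. Comparison forwards from $a$ and backwards from $b$ then gives $y\ge x$ on $[a,b]$. Using the values $0$ and $1$ in the opposite order gives instead $y\le x$.

In both cases $|y-x|\le C/i$. By H4 and compactness of the graph of $x$, for large $i$ at least one of the two choices satisfies the state constraint on each interval. Make such a choice, and keep $z$ outside $I$.

If $\ell$ is a weak cluster point of the resulting functions $\ell_i$, then $(x,\sigma^\ell)$ solves the relaxed state equation. Thus $(\ell-w_z)(f^+-f^-)=0$ a.e. on $A\cap\{0<w_z<1\}$. It follows that $\ell=w_z$. □

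**Step 4: We show that minimizers fill an interval next to $\bar x$.**

Consider the compact set

$$
K^*=\{z\in K(\psi):\ z\text{ is close and }w_z=\bar w\text{ a.e. on }A\},
$$

and let $K^*(t)=\{x(t):(x,\sigma)\in K^*\}$.

**Lemma 5.2.** *For each $t\in A$, the set $K^*(t)$ contains $[\bar x(t),\bar x(t)+\eta/2]$ or $[\bar x(t)-\eta/2,\bar x(t)]$.*

*Proof.* Suppose this fails at $t_0$. There are then numbers $c_-<\bar x(t_0)<c_+$, within $\eta/2$ of $\bar x(t_0)$, that do not belong to $K^*(t_0)$. By compactness, $c_\pm\notin K^*(t)$ for all $t$ in a compact interval $I_0\subset I$ having $t_0$ in its interior. Put

$$
\mathcal O=\{z\in\mathcal Z:c_-<x<c_+\text{ on }I_0\},\qquad
\mathcal O'=\{z\in\mathcal Z:c_-\le x\le c_+\text{ on }I_0\}.
$$

The set $\mathcal O$ is open and contains $\bar z$. The set $\mathcal O'$ is closed and consists of close processes. Moreover $K^*\cap\mathcal O'\subset\mathcal O$.

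Take $z_j\in K(\psi_j)$ converging to $\bar z$. For large $j$ we have $z_j\in\mathcal O$ and $\|\psi_j-\psi\|<\eta/4$. We also have

$$
z\in K(\psi_j)\cap\mathcal O',\quad w_z=w_{z_j}\text{ a.e. on }A\quad\Longrightarrow\quad z\in\mathcal O.\tag{5.9}
$$

Indeed, a sequence of counterexamples to (5.9) would have a cluster point in $(K^*\cap\mathcal O')\setminus\mathcal O$.

Fix such a $j$. By (5.8), $z_j$ splits. Let $\ell_i$ be the functions that Lemma 5.1 provides for $z_j$. Choose a smooth function $\chi\ge0$, bounded together with its derivative, whose zero set is $[c_-,c_+]$. Define

$$
\phi_i(t,x,v)=\mathbf 1_A(t)\,|\theta(v)-\ell_i(t)|+\mathbf 1_{I_0}(t)\,\chi(x).
$$

Since $\ell_i$ takes only the values $0$ and $1$, these functions form a bounded sequence in $\Psi$. Let $r_j$ be the radius in (5.2) for $\psi_j$, and choose $\kappa>0$ with

$$
\kappa\sup_i\|\phi_i\|<\min\{r_j,\ 1/j,\ \eta/4\}.
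$$

Along the processes given by Lemma 5.1, the integral of $\phi_i$ tends to zero. Hence

$$
\min J_{\psi_j+\kappa\phi_i}\longrightarrow\min J_{\psi_j}\qquad(i\to\infty).
$$

Let $z^i\in K(\psi_j+\kappa\phi_i)$ be arbitrary. Because $\phi_i\ge0$, we obtain

$$
J_{\psi_j}(z^i)\to\min J_{\psi_j},\qquad\int_A|w_{z^i}-\ell_i|\,dt\to0,\qquad\int_{I_0}\chi(x^i)\,dt\to0.
$$

Every cluster point of $(z^i)$ therefore satisfies the hypotheses of (5.9), and lies in $\mathcal O$. Note also that $w(1-w)\le|w-\ell|$ for $w\in[0,1]$ and $\ell\in\{0,1\}$. Thus, for a sufficiently large $i$, the function $\tilde\psi_j=\psi_j+\kappa\phi_i$ satisfies

$$
K(\tilde\psi_j)\subset\mathcal O,\qquad M_{\theta,A}(\tilde\psi_j)\le1/j.
$$

We claim that $\tilde\psi_j$ is inert. If $\psi'$ is sufficiently near $\tilde\psi_j$, then

$$
K(\psi')\subset\mathcal O,\qquad\|\psi'-\psi_j\|<r_j,\qquad\|\psi'-\psi\|<\eta/2.
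$$

Let $z\in K(\psi')$. The second property gives $D(\psi_j,z)=0$. The first and third, together with (5.8), give $D(\phi_i,z)=0$. This proves the claim.

So $\tilde\psi_j\to\psi$ in $\mathcal P$, and the continuity arranged in Step 2 gives $M_{\theta,A}(\psi)=0$. But $\bar z\in K(\psi)$ shows that $M_{\theta,A}(\psi)\ge\beta^2|A|>0$. □

Reflecting the state variable if necessary, we may assume that

$$
[\bar x(t),\bar x(t)+\eta/2]\subset K^*(t)\qquad(t\in A_1),\tag{5.10}
$$

where $A_1\subset A$ is a compact set of positive measure consisting of density points of $A$.

**Step 5: We differentiate the accumulated cost across this interval.**

Let $\Gamma$ be the union of the graphs of the optimal arcs. It is compact. For $z\in K(\psi)$, set

$$
S(t,x(t))=g_0(x(0))+\int_0^t\!\!\int L_\psi(s,x(s),u)\,d\sigma_s(u)\,ds.
$$

Two minimizers through the same point have the same accumulated cost, since otherwise splicing them would lower the total cost. So $S$ is well defined on $\Gamma$. It is continuous, by compactness of $K(\psi)$.

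For a relaxed trajectory $y$ on $[a,b]$, taken with its control, let $\mathcal C(y)$ denote the integral of $L_\psi$. If both ends of its graph lie in $\Gamma$, define its *excess* by

$$
e(y)=\mathcal C(y)-S(b,y(b))+S(a,y(a)).
$$

Pieces of minimizers have zero excess. Splicing shows that $e(y)\ge0$ whenever $y$ satisfies the state constraint.

Let $z\in K^*$ and $[a,b]\subset I$. Let $y$ be a trajectory of $\sigma^\ell$ that agrees with $x$ at $a$ or at $b$. Put

$$
\Delta=y-x,\qquad d=\mathbf 1_A\,(\ell-\bar w)(f^+-f^-).
$$

Then $\dot\Delta=d+O(|\Delta|)$. By (5.1), the difference of the running costs is $\pi(t,x(t))\,d+O(|\Delta|)$. Gronwall's inequality gives $\sup|\Delta|\le C\int_a^b|d|$. Consequently, for any $t_0\in[a,b]$,

$$
\begin{aligned}
\Delta(b)-\Delta(a)&=\int_a^bd\,dt+o(1)\int_a^b|d|\,dt,\\
\mathcal C(y)-\mathcal C(x)&=\pi(t_0,x(t_0))\,[\Delta(b)-\Delta(a)]+o(1)\int_a^b|d|\,dt.
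\end{aligned}\tag{5.11}
$$

Here $o(1)\to0$ as $b-a\to0$, uniformly in all other choices.

**Lemma 5.3.** *For $t\in A_1$, the function $S(t,\cdot)$ is a primitive of $\pi(t,\cdot)$ on $[\bar x(t),\bar x(t)+\eta/2]$.*

*Proof.* Let $c$ be an interior point of this interval. By (5.10) and H4, $h(t,c)<0$. Choose $z\in K^*$ with $x(t)=c$, and let $\tau>0$ be small.

On $[t-\tau,t]$, start at $x(t-\tau)$ and use $\ell=\bar w+s$ on $A$, where $s\in[-\beta,\beta]$ is a constant. The resulting trajectory satisfies the state constraint. The function $d$ has the sign of $s$, and $|A\cap[t-\tau,t]|>0$. By (5.11), $\int|d|\le2|\Delta(t)|$, and $\Delta(t)$ covers a neighbourhood of zero as $s$ varies.

Since $e(y)\ge0=e(x)$, for all small $\delta$ of either sign we have

$$
S(t,c+\delta)-S(t,c)\le\pi(t,c)\,\delta+o(1)|\delta|,
$$

where $o(1)\to0$ with $\tau$. The same construction on $[t,t+\tau]$, ending at $x(t+\tau)$, gives the reverse inequality. Letting $\delta\to0$ and then $\tau\to0$ yields $S_x(t,c)=\pi(t,c)$. Continuity of $S$ takes care of the endpoints. □

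**Step 6: We construct oscillating optimal arcs, contradicting (5.4).**

Observe first that if $z\in K^*$, then $\max\{x,\bar x\}$ is also the arc of a process in $K^*$. To see this, give it the control $\sigma$ on $\{x>\bar x\}$ and $\bar\sigma$ elsewhere, and give $\min\{x,\bar x\}$ the complementary controls. Both processes are admissible, and their costs add up to twice the minimum. So both are optimal.

**Lemma 5.4.** *Let $t_*$ be a density point of $A_1$. For every sufficiently small $r>0$ there is an optimal arc $y$ such that*

$$
y=\bar x\text{ outside }[t_*-r,t_*+r],\qquad y(t_*)=\bar x(t_*)+\eta r/8.
$$

*Proof.* By (5.10) and H4, either $h(t_*,\bar x(t_*))<0$, or $h$ is decreasing in $x$ near that point. Thus all nearby points on or above the graph of $\bar x$ satisfy the state constraint. The trajectories constructed below stay within $Cr$ of $\bar x$. We take $r$ so small that they remain in this neighbourhood and $Cr<\eta/2$.

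Given a small $\tau>0$, choose a partition $t_*=s_0<\dots<s_N=t_*+r$, with $s_0,\dots,s_{N-1}\in A_1$, in which each step is of one of two kinds:

- a *short* step has length at most $\tau$ and both ends in $A_1$;
- a *free* step has interior disjoint from $A_1$.

Such a partition exists because $A_1$ is compact.

Start at $y(t_*)=\bar x(t_*)+\eta r/8$. At time $s_i$, use (5.10) and the preceding observation to choose $z\in K^*$ with $x(s_i)=y(s_i)$ and $x\ge\bar x$. On $[s_i,s_{i+1}]$, continue $y$ with the control $\sigma^\ell$, where $\ell=0$ on $A_1$ and $\ell=\bar w$ elsewhere. Stop when $y$ first meets $\bar x$.

Almost everywhere on $A_1$ we have $\dot y\le v_0-\eta+C\tau$. By (5.6), $\dot y-\dot{\bar x}\le-\eta/4$ there when $\tau$ is small. Elsewhere $\dot y-\dot{\bar x}\le C$. Since $t_*$ is a density point, $y$ meets $\bar x$ before $t_*+r$ if $r$ is small, independently of $\tau$.

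We now add up the excesses.

- On a free step, $y$ is a piece of a minimizer, and its excess is zero.
- On a completed short step, the excess is
$$
\mathcal C(y)-\mathcal C(x)-\big[S(s_{i+1},y(s_{i+1}))-S(s_{i+1},x(s_{i+1}))\big].
$$
By (5.11) and Lemma 5.3, this is $o(1)(s_{i+1}-s_i)$, uniformly as $\tau\to0$.
- At most one short step is interrupted. Its excess tends to zero with $\tau$, by uniform continuity of $S$.

So the total excess tends to zero with $\tau$.

Repeat the construction backwards from $t_*$, this time with $\ell=1$ on $A_1$. Insert the two pieces into $\bar z$. This gives admissible relaxed processes whose costs tend to $\min J_\psi$ as $\tau\to0$. Any cluster point provides the required arc. □

Let $\rho>0$. By Vitali's covering theorem, there are finitely many disjoint intervals as in Lemma 5.4, with radii less than $\rho$ and total length at least $|A_1|/2$. Make the corresponding replacement in $\bar z$ on each of them. Every replacement leaves the cost unchanged, so we obtain an optimal arc $y_\rho$ with

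$$
\|y_\rho-\bar x\|_\infty\le C\rho,\qquad\int_0^1|\dot y_\rho-\dot{\bar x}|\,dt\ge\eta|A_1|/16.
$$

Letting $\rho\to0$ contradicts (5.4). Hence $|G|=0$.

**Step 7: We complete the proofs.**

Since $G$ is null, measurable selection gives a control $\bar u$ satisfying (5.5) almost everywhere. The ordinary process $(\bar x,\bar u)$ belongs to $K(\psi)$. It is therefore a global minimizer of $(P_\psi)$, and (5.3) gives (3.1).

By Proposition 2.1, this process is an extremal of $(P_\psi)$. By (3.1) and the Lipschitz continuity of $f$, the map $(x,u)\mapsto\psi(t,x,f(t,x,u))$ is strictly differentiable at $(\bar x(t),\bar u(t))$, with derivative zero, for almost every $t$. The Hamiltonians of $(P)$ and $(P_\psi)$ thus have the same subdifferential along the process. So $(\bar x,\bar u)$ is an extremal of $(P)$.

Finally, $|J_\psi-J|\le\|\psi\|$ gives $J(\bar x,\bar u)\le\inf(P)+2\varepsilon$. This proves Theorem 3.1. □

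*Proof of Theorem 3.3(i).* Apply Theorem 3.1 with $f=u$, $U=[-R,R]$, $h\equiv-1$ and the given endpoints. As $R\to\infty$, the infimum of this problem tends to the infimum over Lipschitz arcs. It remains to check that, for large $R$, every extremal solves (3.4).

If $\lambda=0$, then $p$ is a nonzero constant and $u\equiv R$ or $u\equiv-R$. This contradicts the boundary conditions for large $R$. So we may take $\lambda=1$, and

$$
\dot p=L_x,\qquad p-L_v\in N_{[-R,R]}(u).
$$

Let $c$ bound $|L_x|$ and $|L_v-2v|$. If $u=R$ on a set of positive measure, then $p\ge2R-2c$ everywhere. This forces $u\ge R-3c/2$ a.e., which again contradicts the boundary conditions for large $R$. The value $-R$ is excluded in the same way. Hence $p=L_v$ a.e. □

## 6. Remarks

For $n=2$, even a unique extremal may fail to be optimal. In problem (3.3), replace the initial condition by $x(0)\in\{0,x^*\}$, where $|x^*|=10$. Add a smooth initial cost with $g_0(0)=0$ and $g_0(x^*)=2$.

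No extremal starts at $0$. Trajectories from $x^*$ never reach the origin, because $|F|<9$ on $[-3,3]$. The proof of Theorem 3.2 therefore shows that exactly one extremal starts at $x^*$, namely the solution of $\dot x=F(k(t,x))$. Its cost is $2$, whereas every process starting at $0$ costs less than $1$. Thus Corollary 3.1 also fails in the plane.

The proof of Theorem 3.1 splices minimizers, and for this it uses the separated form of the endpoint cost. We make no claim for a cost that couples $x(0)$ and $x(1)$.

The counterexamples depend on time and on the flatness of $\Theta$. They do not decide whether problems with real-analytic data and several state variables must have extremals.
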